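# The Exact Logarithmic Regret of Average-Reward POMDPs with Known Observation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward POMDPs with a known observation model and an unknown transition model, and we measure regret against the optimal policy. The best existing guarantees for continuous parameter sets are of order $\widetilde{\mathcal O}(\sqrt T)$. We show that regret $\mathcal O(\log T)$ is achievable on almost every instance. Where the optimal stationary behavior is unique, we determine the optimal constant almost everywhere, with matching upper and lower bounds. It is the sum of the Graves–Lai exploration constant and a term $\frac12\operatorname{tr}(H\mathcal I^\dagger)$, the cost of locating the decision boundary in belief space. The main step is a regularity theorem: the optimal gain is twice differentiable almost everywhere, and planning with a wrong parameter costs only the square of the error. This needs no margin condition and no mixing assumption on the controlled belief process. An example shows that "almost every" cannot be replaced by "every".

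## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) acts on a belief that it computes from a model. When the model has to be learned, each estimation error distorts both the belief and the rule applied to it.

Russo, Metelli and Restelli (2024) studied this problem with a known observation model. They obtained $\widetilde{\mathcal O}(\sqrt T)$ regret against the best policy that gives every action a minimum probability. They later reached the same rate against the optimal policy (2025a), and with an unknown observation model (2025b).

For bandits and finite MDPs, $\sqrt T$ is only the worst case. On a fixed instance the optimal regret is $c\log T$, and $c$ is known (Lai and Robbins 1985; Burnetas and Katehakis 1997; Graves and Lai 1997). That theory rests on having finitely many policies separated by gaps. In a POMDP, beliefs can accumulate on the decision boundary, and their law is often fractal. The optimal policy is also discontinuous, so the controlled belief process may mix slowly even when the hidden chain mixes fast. This paper develops the instance-wise theory in spite of these obstacles.

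**Contributions.**

- We prove that the optimal gain is twice differentiable almost everywhere, and that certainty equivalence has quadratic loss at almost every parameter (Theorem 5.1).
- We construct an algorithm with $\mathcal O(\log T)$ regret for almost every reward function and almost every transition model in any given convex family (Theorem 6.1).
- At almost every instance with a unique optimal stationary law, we show that the best possible value of $\limsup_T\mathcal R_T/\log T$ is $c_{\rm exp}+\frac12\operatorname{tr}(H\mathcal I^\dagger)$ (Theorems 6.1 and 6.2).
- We show that the second term can be positive while the first vanishes. We also give a family in which every algorithm has nearly $\sqrt T$ regret on some fixed instance (Section 7).

The results are asymptotic and information-theoretic. The algorithm knows the horizon and uses a planning oracle, and its tuning is obtained by an existence argument.

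## 2 Related Works

**Learning in Average-Reward POMDPs.** Azizzadenesheli et al. (2016) compete with memoryless policies. Xiong et al. (2022) obtain $\widetilde{\mathcal O}(T^{2/3})$ regret against the optimal policy. Jafarnia-Jahromi et al. (2022) obtain $\mathcal O(\log T)$ regret for a finite set of separated models, and $\widetilde{\mathcal O}(T^{2/3})$ for continuous sets. Zhang et al. (2026) bound the parameter error of likelihood methods under exploratory policies. Hira et al. (2026) prove nearly logarithmic bounds for a class of Markovian bandits with hidden states.

**Instance-Dependent Regret.** Our exploration constant is that of Graves and Lai (1997), written for stationary laws. We attain it by estimating, testing and falling back, as Dong and Ma (2023) do. Logarithmic costs of estimation are classical in adaptive regulation (Lai 1986), universal coding (Rissanen 1986) and bandits with covariates (Goldenshluger and Zeevi 2009). Liu (2026) and Vignola et al. (2026) study fast rates in linear-quadratic control. In these problems the quadratic loss is either explicit or follows from an assumed margin condition, as in Hu et al. (2021). Here it has to be proved.

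## 3 Preliminaries

**Partially Observable MDP.** The sets of states, actions $\mathcal A$ and observations are finite, and $s_0\sim\nu$. At step $t$ the agent picks $a_t$, observes $o_t\sim\mathbb O_{a_t}(\cdot|s_t)$ and earns $r(a_t,o_t)$. Then $s_{t+1}\sim\mathbb T^\theta_{a_t}(\cdot|s_t)$.

Only $\theta$ is unknown. It lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, and $\theta\mapsto(\mathbb T_a^\theta)_a$ is affine and injective. This covers fully unknown transition matrices as well as structured ones. For $B\subseteq\mathcal A$, let $N_B\subseteq\mathbb R^d$ be the subspace of directions that leave $(\mathbb T_a^\theta)_{a\in B}$ unchanged. "Almost every" refers to Lebesgue measure.

**From POMDP to an MDP on Words.** A *letter* is a pair $(a,o)$ with $\mathbb O_a(o|s)>0$ for some $s$. Histories belong to the compact space of finite and left-infinite words, where finite words are padded on the left with blanks. Given a word $x$ and an action $a$, the Bayes filter predicts $o$ with probability $P^\theta(o|x,a)$, and the next word is $xao$. The *score* is
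$$\sigma_t=\nabla_\theta\log P^\theta(o_t|x_t,a_t).$$

A function on words is *regular* if, for some $C$, it is bounded by $C$ and varies by at most $C\gamma^n$ among words with the same last $n$ letters. The least such $C$ is its norm, and $\gamma<1$ is fixed in Lemma 4.3. A function of $(x,a)$ is viewed as a function of $xao$. A *run* consists of an initial word, a randomized history-dependent policy and a length $L$.

**Stationary Laws.** Let $\mathcal M(\theta)$ be the compact convex set of shift-invariant laws on two-sided letter sequences under which $o_t$, given the past and $a_t$, has law $P^\theta(\cdot|x_t,a_t)$. For a regular reward $f$, such as $r$, the *gain* is
$$\rho(\theta)=\max_{\mu\in\mathcal M(\theta)}\mu(f).$$
Maximizers are called *optimal laws*. We write $\rho_B$ for the gain when only actions in $B$ are allowed.

## 4 Problem Formulation

We keep the two model assumptions of Russo et al. (2024) and place no restriction on policies.

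**Assumption 4.1 (Positivity).** All entries of $\nu$ and of $\mathbb T_a^\theta$, $\theta\in\Theta$, are at least $\epsilon>0$.

**Assumption 4.2 (Revealing observations).** Each $\mathbb O_a$ has full column rank.

**Lemma 4.3.** *Under Assumption 4.1 there is $\gamma<1$ for which the following hold.*

*(a) The function $\log P^\theta$ and its first three derivatives in $\theta$ are regular, uniformly in $\theta$. Let $\chi_B(x)=\gamma^j$ if exactly $j$ letters follow the last action outside $B$ in $x$, and $\chi_B(x)=0$ if there is no such action. Then $|P^{\theta+z}-P^\theta|\le C|z|\chi_B$ for $z\in N_B$.*

*(b) For every regular reward $f$ there is a bias $V^\theta$, of norm at most $C$ times that of $f$, such that the gap*
$$\Delta^\theta(x,a)=\rho(\theta)+V^\theta(x)-\sum_oP^\theta(o|x,a)\,(f+V^\theta)(xao)$$
*satisfies $\min_a\Delta^\theta(x,a)=0$ for all $x$. The gain is Lipschitz in $\theta$.*

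*(c) Along runs with $L\to\infty$ and expected total gap $o(L)$, the empirical law of the shifted trajectory approaches the set of optimal laws in probability.*

*(d) If the optimal law is unique, then the bias, modulo constants and in the uniform norm, is continuous at $(\theta,f)$.*

A *greedy policy of $\theta$* plays only actions with zero gap. Any bias satisfying (b) may be used. By (b), $\rho$ is the optimal average reward over all policies, and $\mu(\Delta^\theta)=\rho(\theta)-\mu(f)$.

**Assumption 4.4 (Nondegenerate rewards).** For almost every $\theta$ there are a set $B(\theta)\subseteq\mathcal A$ and a constant $C_\theta$ such that every optimal law uses every action of $B(\theta)$, and
$$\mu(a_0\notin B(\theta))\le C_\theta\,\mu(\Delta^\theta)\qquad\text{for all }\mu\in\mathcal M(\theta).$$

This does not restrict the gaps between the actions that are used. It is also generic.

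**Proposition 4.5.** *Assumption 4.4 holds for almost every reward function $r(a,o)$.*

**Learning Objective.** The regret is
$$\mathcal R_T(\theta)=T\rho(\theta)-\mathbb E^\theta\sum_{t<T}r(a_t,o_t)=\mathbb E^\theta\sum_{t<T}\Delta^\theta(x_t,a_t)+\mathcal O(1).$$
Algorithms may depend on $T$. An algorithm is *consistent* if, for almost every $\theta$, its regret is $o(T^p)$ for all $p>0$.

Let $k_{\theta,\theta'}(x,a)=\mathrm{KL}\big(P^\theta(\cdot|x,a)\,\|\,P^{\theta'}(\cdot|x,a)\big)$. Define
$$\mathrm{Alt}(\theta)=\{\theta'\in\Theta:\ \theta'-\theta\in N_{B(\theta)},\ \rho(\theta')>\rho(\theta)\},$$
$$c_{\rm exp}(\theta)=\inf\big\{m\,\mu(\Delta^\theta):\ m\ge0,\ \mu\in\mathcal M(\theta),\ m\,\mu(k_{\theta,\theta'})\ge1\ \ \forall\theta'\in\mathrm{Alt}(\theta)\big\}.$$
Let $\Theta_u$ be the set of parameters with a unique optimal law $\mu^*$. On this set, $\mathcal I(\theta)=\mathbb E_{\mu^*}[\sigma_0\sigma_0^\top]$ is the Fisher information of optimal play.

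## 5 Regularity of the Optimal Gain

For a run generated under $\theta$, put
$$R(h)=\mathbb E^\theta\sum_{t<L}\Delta^{\theta+h}(x_t,a_t).$$
Thus $R(0)$ is the regret of the run, up to a constant. The run is *$M$-bounded* if, given any history within it, the expected sum of the remaining gaps $\Delta^\theta$ is at most $M$.

**Theorem 5.1.** *Let Assumption 4.1 hold and let the reward be regular. For almost every $\theta$:*

*(a) The gain $\rho$ has a second-order Taylor expansion at $\theta$.*

*(b) For small $h$, every run of a greedy policy of $\theta+h$ has $R(0)\le C_\theta(1+L|h|^2)$. Every $M$-bounded run has $R(h)\le C_{\theta,M}$ for $|h|\le M/\sqrt L$.*

*(c) If $\theta\in\Theta_u$, there is a matrix $H=H(\theta)\succeq0$ with the following property. For each $M$, as $L\to\infty$,*
$$R(h)=R(0)-h\cdot v+\tfrac L2\,h^\top Hh+o(1),\tag{1}$$
*uniformly over $M$-bounded runs and $|h|\le M/\sqrt L$. The vector $v$ depends on the run but not on $h$. In the same range, a greedy policy of $\theta+h$ has $R(0)=\frac L2h^\top Hh+o(1)$.*

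So $H$ has a direct meaning. Planning with $\theta+h$ loses $\frac12h^\top Hh+o(|h|^2)$ per step.

**Remark 5.2 (Idea of the proof).** If all policies mixed uniformly fast, $\rho$ would be a supremum of uniformly smooth functions, and Alexandrov's theorem would give (a). But a policy can store information in its past actions for arbitrarily long. Each dyadic time scale may then add a constant to the second derivative of its value. Lemma D.1 shows that these contributions are summable. Slow fluctuations must be visible in certain bias functions, and those are determined to precision $\delta$ by only $\mathcal O(\log(1/\delta))$ letters.

## 6 Algorithm and Regret Guarantees

We start from the estimator of Russo et al. (2024, 2025a). Let $q_t=\mathbb O_{a_t}^\dagger e_{o_t}$, where $e_o$ is a coordinate vector, and let
$$\widehat{\mathbb T}_a(s'|s)=\frac{\sum_{t:a_t=a}q_t(s)\,q_{t+1}(s')}{\sum_{t:a_t=a}q_t(s)}.$$
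The *moment estimate* for $B$ is a point of $\Theta$ minimizing $\max_{a\in B}\|\mathbb T_a^\theta-\widehat{\mathbb T}_a\|$. Undefined ratios are set arbitrarily.

Write $S_t(\theta)=\sum_{u<t}\sigma_u$ and $\mathcal I_t(\theta)=\sum_{u<t}\mathbb E^\theta[\sigma_u\sigma_u^\top|x_u,a_u]$. For $\zeta>0$, let
$$D_B=\{\theta:\ \rho_B(\theta)\ge\rho_{B'}(\theta)+\zeta\ \text{ for all nonempty }B'\subsetneq B\},$$
and let $n_0=\lceil C/\zeta\rceil$ with $C$ a large constant.

**Algorithm 1 (Certainty equivalence, $\mathrm{CE}(B,\eta)$).** Time and history are counted from the start of the call. At the start $t$ of each epoch:

1. Compute the moment estimate $\bar\theta$ and the Newton step $\hat\theta=\bar\theta+\mathcal I_t(\bar\theta)^\dagger S_t(\bar\theta)$.
2. Choose $\theta'\in D_B\cap(\hat\theta+N_B)$, or any point of $D_B$ if this set is empty.
3. Play the greedy policy of $\theta'$ for the action set $B$ during $\max(n_0,\lceil\eta t\rceil)$ steps.

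The outer algorithm finds $B$. A *plan* is a policy of finite length together with a rate $m$. The input is a finite list of disjoint compact sets $K_l\subset\Theta$, with union $K$. Each carries an action set $B_l$, equal to $B(\theta)$ on $K_l$, a plan with rate $m_l$, and a number $\eta_l$.

**Algorithm 2 (Test and commit).**

1. Play uniformly for $\lceil\sqrt{\log T}\rceil$ steps. Let $\tilde\theta$ be the point of $K$ nearest to the moment estimate for $\mathcal A$, and let $K_l$ contain it.
2. Repeat plan $l$ for $\lceil m_l\log T\rceil$ rounds. Let $\Lambda(\cdot)$ be the log-likelihood of these steps.
3. Run $\mathrm{CE}(B_l,\eta_l)$ for $\lceil\log^2T\rceil$ steps. Let $\bar\theta$ be the resulting moment estimate.
4. Consider all $\theta'\in K$ with $B(\theta')\ne B_l$ and $\operatorname{dist}(\theta'-\bar\theta,N_{B_l})\le(\log T)^{-1/4}$. The test passes if each satisfies $\Lambda(\tilde\theta)-\Lambda(\theta')\ge\log T$.
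5. If the test fails, choose $l$ again as in step 1, using $\lceil\log^2T\rceil$ uniform steps.
6. Run $\mathrm{CE}(B_l,\eta_l)$ until time $T$.

**Theorem 6.1 (Upper bound).** *Under Assumptions 4.1, 4.2 and 4.4, the inputs of Algorithm 2 can be chosen as a function of $T$ so that $\mathcal R_T(\theta)=\mathcal O(\log T)$ for almost every $\theta\in\Theta$, and*
$$\limsup_{T\to\infty}\frac{\mathcal R_T(\theta)}{\log T}\le c_{\rm exp}(\theta)+\frac12\operatorname{tr}\big(H(\theta)\,\mathcal I(\theta)^\dagger\big)<\infty$$
*for almost every $\theta\in\Theta_u$.*

**Theorem 6.2 (Lower bound).** *Under the same assumptions, every consistent algorithm satisfies, for almost every $\theta\in\Theta_u$,*
$$\limsup_{T\to\infty}\frac{\mathcal R_T(\theta)}{\log T}\ge c_{\rm exp}(\theta)+\frac12\operatorname{tr}\big(H(\theta)\,\mathcal I(\theta)^\dagger\big).$$

**Remark 6.3 (Uniqueness).** The condition $\theta\in\Theta_u$ plays the role of a unique best arm. Both proofs apply to any regular reward, and in that class an arbitrarily small perturbation enforces it. For each finite word $w$, add a reward $\xi_w$ whenever the history ends with $w$, where the $\xi_w$ are independent and uniform on $[0,\delta\gamma^{|w|}]$. The gain is convex in $\xi_w$, hence almost surely differentiable in it. All optimal laws then give each word the same frequency. By Fubini's theorem, $\Theta_u$ almost surely has full measure.

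## 7 Examples

Let the state be a pair $(s,z)$ that actions do not affect. The component $s$ is a known binary Markov chain seen through a noisy sensor. The component $z$ is redrawn at each step from $\mathrm{Bernoulli}(\theta)$ and is observed. Action 0 pays $z$. Action 1 pays a function of the sensor output, with predicted value $X_t$.

It is optimal to play action 1 when $X_t>\theta$. Since $N_B=\{0\}$, we have $c_{\rm exp}=0$.

**The second term is needed.** Let the sensor be a binary symmetric channel, and let action 1 pay its output. For suitable flip and noise probabilities, the stationary law of the filter is absolutely continuous (Bárány and Kolossváry 2015; Bárány et al. 2022). Then $X_t$ has a density $\varphi$, the optimal law is unique, and Assumption 4.4 holds.

Using the threshold $\theta+h$ loses $\frac12\varphi(\theta)h^2+o(h^2)$ per step at almost every $\theta$. Also $\mathcal I=1/(\theta(1-\theta))$. The optimal constant is therefore
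$$\tfrac12\,\varphi(\theta)\,\theta(1-\theta),$$
which is positive on a set of positive measure.

**The exceptional set is needed.** Let $s$ flip with probability $1/8$. With probability $1/2$ the sensor shows $s$ and marks the reading as certain. Otherwise it shows a bit that is correct with probability $11/21$. Action 1 pays one on a certain reading of $s=1$.

**Proposition 7.1.** *In this family, with $\Theta=[0.1,0.9]$, for every algorithm and every positive $g(T)=o(\sqrt T)$ there is a fixed $\theta$ with $\limsup_T\mathcal R_T(\theta)/g(T)=\infty$.*

*Proof.* The two noisy readings update the belief in $s=1$ by
$$b\mapsto\frac18+\frac34\cdot\frac{11b}{10+b},\qquad b\mapsto\frac18+\frac34\cdot\frac{10b}{11-b}.$$
Both slopes lie in $[0.68,0.83]$. So the two images of the interval between the fixed points cover that interval. The values of $X_t=b_t/2$ reached by finite words after a certain reading are therefore dense in an interval $J\subset\Theta$.

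Such a value $\theta_0$ occurs with probability at least some $p>0$ at all large times. For small $c$, the trajectory laws under $\theta_0\pm c/\sqrt T$ are within $p/2$ in total variation. When $X_t=\theta_0$, these two instances have opposite optimal actions and gap $c/\sqrt T$. Their regrets thus sum to $\Omega(\sqrt T)$.

Hence each closed set $\{\theta\in J:\mathcal R_T(\theta)\le ng(T)\ \forall T\}$ has empty interior. By Baire's theorem these sets do not cover $J$. ∎

## 8 Conclusions and Future Works

With a known observation model, regret on almost every POMDP is logarithmic. Under a unique optimum, its constant splits exactly into a cost of exploration and a cost of estimation. Two questions remain open.

**Uniqueness.** We do not know whether $\Theta_u$ has full measure for almost every reward of the form $r(a,o)$. Outside $\Theta_u$ we prove the $\mathcal O(\log T)$ bound but do not identify the constant.

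**Finite-Time Bounds.** An explicit algorithm that attains the constant, with a controlled lower-order term, would be of interest.

## A Comparison with Related Works

| Work | Observation model | Comparator | Regret |
|---|---|---|---|
| Jafarnia-Jahromi et al. (2022) | known | optimal | $\widetilde{\mathcal O}(T^{2/3})$; $\mathcal O(\log T)$ for finite $\Theta$ |
| Russo et al. (2024) | known | best with minimum action probability | $\widetilde{\mathcal O}(\sqrt T)$ |
| Russo et al. (2025a) | known | optimal | $\widetilde{\mathcal O}(\sqrt T)$ |
| Russo et al. (2025b) | unknown | optimal | $\widetilde{\mathcal O}(\sqrt T)$ |
| This paper | known | optimal | $\mathcal O(\log T)$ a.e.; exact constant a.e. on $\Theta_u$ |

## B Notation

We write $X\lesssim Y$ for $X\le CY$. Constants may depend on the known model, and subscripts mark further dependence. In Appendices F and G they may also depend on the true $\theta$. We write $\operatorname{osc}\phi=\sup\phi-\inf\phi$.

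Besides Azuma's inequality and the martingale central limit theorem, we use two classical results.

- **Hopf's maximal inequality.** If a Markov operator $\Pi$ preserves $\mu$ and $\phi\ge0$, then $\mu\big(\sup_n\frac1n\sum_{t<n}\Pi^t\phi>y\big)\le\mu(\phi)/y$.
- **Alexandrov's theorem.** A finite convex function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point.

## C Proofs of Lemma 4.3 and Proposition 4.5

**Proof of Lemma 4.3.** Parts (a) and (b) follow standard arguments (Le Gland and Mevel 2000; Bressaud et al. 1999).

(a) Represent a belief by $\log b$ modulo constants, with the oscillation norm. The Jacobian of a Bayes update is the stochastic matrix whose row $s'$ is proportional to $\big(b(s)\mathbb O_a(o|s)\mathbb T_a(s'|s)\big)_s$. Every row dominates $\epsilon$ times one common distribution. So the update contracts by $1-\epsilon$, and this defines the filter on infinite words.

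Each derivative in $\theta$ obeys an affine recursion with the same contraction. Its forcing term is a smooth function of lower derivatives. Induction gives regularity for any $\gamma\in(1-\epsilon,1)$. In a direction of $N_B$, the forcing of the first derivative vanishes whenever the action is in $B$. This gives the last claim.

(b) Let $f$ have norm one. Let $\omega_n$ be the variation of the optimal discounted value among words sharing their last $n$ letters. The predictions at two such words are within $p_n=\min(1-\epsilon,C\gamma^n)$ in total variation. Hence
$$\omega_n\le C\gamma^n+(1-p_n)\omega_{n+1}+p_n\omega_0.$$
The discounted value is continuous, so $\omega_n\to0$. Iterating gives
$$\omega_n\le C\gamma^n+\Big(1-\prod_{m\ge n}(1-p_m)\Big)\omega_0.$$
Thus $\omega_0\lesssim1$ and $\omega_n\lesssim\gamma^n$, uniformly in the discount factor. Let the discount factor tend to one and apply the Arzelà–Ascoli theorem. Summing the Bellman equation of $\theta$ along runs under $\theta'$ gives $|\rho(\theta)-\rho(\theta')|\lesssim|\theta-\theta'|$.

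(c) For continuous $\phi$, the averages of $\phi(x_t,a_t)\big(\mathbf 1\{o_t=o\}-P^\theta(o|x_t,a_t)\big)$ tend to zero in probability. So every limit in distribution of the empirical law is supported on $\mathcal M(\theta)$. Its mean gap is zero.

(d) Let $V,V'$ be continuous solutions of the Bellman equation. The closed set where $V-V'$ is maximal is invariant under the greedy policy of $V$, so it supports an optimal law. The same holds for the set where $V-V'$ is minimal, using $V'$. By uniqueness the two sets intersect, so $V-V'$ is constant. Continuity follows from the Arzelà–Ascoli theorem. ∎

**Proof of Proposition 4.5.** Fix $\theta$ and add offsets $\lambda_a$ to the rewards. The gain is convex in $\lambda$, and the action frequencies of any optimal law form a subgradient. So for almost every $\lambda$, all optimal laws have the same frequencies. Let $B(\theta)$ be their support.

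For a fixed $B$, consider a line $\lambda+t\mathbf 1_{\mathcal A\setminus B}$. The values of $t$ at which some optimal law uses only $B$ form a lower interval, on which the gain is constant. Except at its endpoint, some increase $t_0>0$ leaves the gain unchanged. This says that $t_0\,\mu(a_0\notin B)\le\mu(\Delta^\theta)$ for all $\mu$. Fubini's theorem completes the proof. ∎

## D Summation over Time Scales

Let $\Pi$ be a Markov kernel on a finite set, with invariant law $\mu$ and stationary chain $(X_t)$. Put
$$\|\phi\|=\mu(|\phi|),\qquad[\phi]=\mathbb E|\phi(X_1)-\phi(X_0)|,\qquad Q_k=4^{-k}(4^{-k}+I-\Pi)^{-1}.$$
The kernel $Q_k$ runs the chain for a geometric time of mean $4^k$. The resolvent decomposition below is that of Maxwell and Woodroofe (2000). The convexity argument in Step 5 goes back to Stein (1970).

**Lemma D.1.** *Let $M\ge2$, and let $\mathcal C_j$, $j\ge1$, be partitions with at most $M^j$ cells. Suppose that functions $F$, $e\ge0$ and $W_k^\pm$, $0\le k\le n$, satisfy:*

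- *$|F|,|W_k^\pm|\le M$, and $W_k^\pm$ varies by at most $4^{-j}$ on each cell of $\mathcal C_j$;*
- *$Q_ne\le M4^{-n}$;*
- *$(I-\Pi)W_k^\pm\ge\pm2^{-k}F-4^{-k}-e$.*

*Then $[W_n^+]\lesssim2^{-n}$. Moreover, let $u_k=4^kQ_kF$. If $k_0+j_0\le n$ and $|W_k^+|\le M4^{-j_0}$ for all $k\ge k_0$, then*
$$[2^nW_n^+-u_{k_0}]\lesssim2^{-cj_0}.$$
*The constants, including $c>0$, depend only on $M$.*

*Proof.* Put $a_k=2^{-k}u_k$ and $\alpha_k=\|a_k\|$. The main task is to show that the $\alpha_k$ are summable, uniformly in $n$.

**Step 1: basic bounds.** We have $Q_k(I-\Pi)=4^{-k}(I-Q_k)$. For $m=k+j\le n$, apply $2^{k+m}Q_k$ to the hypothesis on $W_m^\pm$:
$$\pm a_k\le2^j(I-Q_k)W_m^\pm+2^{-j}+2^j4^kQ_ke.\tag{2}$$
Since $4^kQ_ke\le4^nQ_ne\le M$, the case $j=0$ gives $|a_k|\lesssim1$.

Integrating the hypotheses gives $\|e\|\lesssim4^{-n}$ and $|\mu(F)|\lesssim2^{-n}$. So the nonnegative difference of the two sides of (2) has mean $\mathcal O(2^{-j})$, and
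$$\big\|\pm a_k-2^j(I-Q_k)W_m^\pm\big\|\lesssim2^{-j}.\tag{3}$$

Under $\mathbb P_k$, let $X\sim\mu$ and $X'\sim Q_k(X,\cdot)$. For $W=W_m^\pm$, (3) gives
$$\mathbb E_k\big(W(X)-W(X')\big)^2=2\mu\big(W\,(I-Q_k)W\big)\lesssim2^{k-m}.$$

Say that $W$ *separates* cells $A,A'\in\mathcal C_j$ if $|W(x)-W(x')|>4^{-j}$ on all of $A\times A'$. This holds as soon as the difference exceeds $3\cdot4^{-j}$ at one pair of points. Write $p_k(A,A')=\mathbb P_k(X\in A,X'\in A')$. For every $j\ge1$ and $k\le m$,
$$W_m^\pm\text{ separates }A,A'\in\mathcal C_j\quad\Longrightarrow\quad p_k(A,A')\lesssim16^j2^{k-m}.\tag{4}$$

Now fix integers $1\le i\le J$, set $j=2J$, and consider $k\le n-j$.

**Step 2: on most scales, $a_k$ is small almost uniformly.** Call $k$ *exceptional* if, for one of the two signs,
$$\mathbb P_k\big(|W_{k+i}^\pm(X)-W_{k+i}^\pm(X')|>3\cdot4^{-i}\big)>8^{-J}.$$
If $k$ is not exceptional, (2) with $m=k+i$ gives
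$$\big\|(|a_k|-4\cdot2^{-i})_+\big\|\lesssim4^{-J}.\tag{5}$$

If $k$ is exceptional, some pair of cells of $\mathcal C_i$ is separated by $W_{k+i}^\pm$ and has $p_k\ge8^{-J}M^{-2i}$. If the same pair serves for $k<k'$, then (4) with $m=k'+i$ gives $k'-k\lesssim J$. So there are $\mathcal O(JM^{2i})$ exceptional scales.

**Step 3: localization.** Let $m=k+j$, $W=W_m^+$ and $g=(I-Q_k)W$. For a point $y$, put $Z=|W-W(y)|$. The inequalities $|g|\le Z+Q_kZ$ and $Z\le|g|+Q_kZ$ imply
$$|g|\le2|g|\,\mathbf 1\{Z>3\cdot4^{-j}\}+6\cdot4^{-j}+(Q_k-I)Z.$$
Integrate against $Q_m(y,\cdot)$, and then over $y\sim\mu$. The last term contributes $\mathcal O(4^{-j})$, because $Q_m(I-Q_k)=4^{-j}(I-Q_m)Q_k$.

Let $E_m$ be the event $|W_m^+(X)-W_m^+(X')|>3\cdot4^{-j}$, and let $\beta_m=\mathbb P_m(E_m)$. Multiply by $2^j$ and use (3) and (5). For $k$ not exceptional,
$$\alpha_k\lesssim\mathbb E_m\big[|a_k|(X')\,\mathbf 1_{E_m}\big]+2^{-j}\lesssim2^{-i}\beta_{k+j}+4^{-J}.\tag{6}$$

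**Step 4: counting scales.** The number $\beta_m$ is at most the sum of $p_m(A,A')$ over the pairs of $\mathcal C_j$ separated by $W_m^+$. For a given pair, let $m^*$ be the last index at which it is separated.

By (4), for a large constant $C$, the indices $m\le m^*-Cj$ contribute at most $M^{-2j}$ in total. Each of the remaining $\mathcal O(j)$ indices contributes at most $\sup_mp_m(A,A')$. Every $Q_m$ is a mixture of Cesàro averages, so Hopf's inequality gives
$$\sum_{A,A'}\sup_mp_m(A,A')\le\sum_{A'}\Big\|\sup_mQ_m\mathbf 1_{A'}\Big\|\le\sum_{A'}\mu(A')\Big(1+\log\frac1{\mu(A')}\Big)\lesssim j.$$
Hence $\sum_m\beta_m\lesssim J^2$.

For large $J$, Step 2 and (6) now yield
$$\#\{k\le n:\alpha_k>2^{-J}\}\lesssim JM^{2i}+J^22^{J-i}.$$
Take $i$ to be a small constant multiple of $J$. The count is then $\mathcal O(2^{(1-2c_0)J})$ for some $c_0\in(0,\frac14)$. Therefore
$$\sum_{k:\,\alpha_k\le y}\alpha_k^{1-c_0}\lesssim y^{c_0}.\tag{7}$$

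**Step 5: increments.** Let $|\phi|\lesssim1$ and $\phi_t=\phi(X_t)$. Take $\Phi$ with $\Phi'(0)=0$ and $\Phi''(y)=1/(\delta+|y|)$. Since $\mathbb E\Phi(\phi_1)=\mathbb E\Phi(\phi_0)$, Taylor's formula gives
$$\mathbb E\,\frac{(\phi_1-\phi_0)^2}{\delta+|\phi_0|+|\phi_1|}\le2\log(1+C/\delta)\,\|(I-\Pi)\phi\|.$$
The Cauchy–Schwarz inequality, with $\delta=\|\phi\|$, yields
$$[\phi]\lesssim\|(I-\Pi)\phi\|^{1/2}\,\|\phi\|^{1/2-c_0}.\tag{8}$$

We have $(I-\Pi)u_k=F-2^{-k}a_k$. Applying (8) to $2^{-k}(u_k-u_{k-1})$ gives
$$[u_k-u_{k-1}]\lesssim(\alpha_k+\alpha_{k-1})^{1-c_0}.$$
Put $k_1=n-j_0$. By (3) with $j=j_0$, we have $\alpha_k\lesssim2^{-j_0}$ for $k_0\le k\le k_1$. So (7) gives $[u_{k_1}-u_{k_0}]\lesssim2^{-c_0j_0}$.

Finally let $\phi=W_n^+-2^{-n}u_{k_1}$. Then $|\phi|\lesssim2^{-j_0}$, and
$$(I-\Pi)\phi=\big((I-\Pi)W_n^+-2^{-n}F\big)+2^{-n-k_1}a_{k_1}.$$
The first term is at least $-4^{-n}-e$ and has mean $\mathcal O(4^{-n})$. So both terms have norm $\mathcal O(4^{-n})$, and (8) gives $2^n[\phi]\lesssim2^{-j_0/4}$.

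This proves the second claim. The first follows with $k_0=j_0=0$, since $|u_0|\le M$. ∎

## E Proof of Theorem 5.1

It suffices to treat a small cube in the interior of $\Theta$. Compose the model with a smooth map $\mathbb R^d\to\Theta$ that is periodic in each coordinate and equals the identity on the cube. The smoothness in Lemma 4.3 is preserved, so we may work on a torus. In this appendix $|\cdot|$ is the $\ell^1$ norm.

**Step 1: a tangent problem.** Fix $\theta$. Write $P\phi(x,a)=\sum_oP^\theta(o|x,a)\phi(xao)$. Define $\dot P\phi$ and $\ddot P\phi$ in the same way, with $\nabla P^\theta$ and $\nabla^2P^\theta$. Let $G=\dot P(f+V^\theta)$.

Consider the reward $-\Delta^\theta+\lambda\cdot G$ under the dynamics $\theta$. Call its gain $\psi(\lambda)$, its bias $W^\lambda$, normalized to have minimum zero, and its gap $\tilde\Delta^\lambda$. The function $\psi$ is convex and Lipschitz, with $\psi(0)=0$. Pick $g\in\partial\psi(0)$ and set $D(\lambda)=\psi(\lambda)-g\cdot\lambda\ge0$. Then
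$$\tilde\Delta^\lambda=\Delta^\theta+D(\lambda)-\lambda\cdot(G-g)+W^\lambda-PW^\lambda\ge0.\tag{9}$$

For a run under $\theta$, let $\tilde R(\lambda)=\mathbb E\sum_t\tilde\Delta^\lambda$. Summing (9) at $\lambda=\pm h$ and $\lambda=2h$ gives
$$R(0)\le2\tilde R(h)+LD(2h)+C,\qquad\tilde R(h)\le2R(0)+LD(h)+LD(-h)+C.\tag{10}$$

**Step 2: comparison with the true problem.** Let $U=V^{\theta+h}-V^\theta-W^h$. Subtract the three Bellman equations and expand $P^{\theta+h}$:
$$\begin{aligned}PU-U={}&\rho(\theta+h)-\rho(\theta)-\psi(h)-\Delta^{\theta+h}+\tilde\Delta^h\\&-h\cdot\dot P(W^h+U)-\tfrac12h^\top\ddot P(f+V^{\theta+h})\,h+\mathcal O(|h|^3).\end{aligned}\tag{11}$$

Suppose $L|h|^2\lesssim1$. Define
$$\tau=L\big(\rho(\theta+h)-\rho(\theta)-\psi(h)\big),$$
$$w=|h|\,\mathbb E\sum_t|W^h(x_{t+1})-W^h(x_t)|,\qquad y^2=\mathbb E\sum_t\operatorname{Var}\big(U(x_{t+1})\,|\,x_t,a_t\big).$$
The operator $\dot P$ annihilates constants. So the second line of (11) has expected absolute sum $\mathcal O(1+w+y)$. Summing (11) gives
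$$|\tau-R(h)+\tilde R(h)|\lesssim1+w+y.$$

Normalize $\min U=0$. Each conditional variance is at most $P(U^2)-U^2+2\operatorname{osc}(U)\,|PU-U|$. Summing this and using (11) gives
$$y^2\lesssim\operatorname{osc}(U)\,\big(1+w+y+R(h)+\tilde R(h)\big).\tag{12}$$
Eliminating $y$, we obtain
$$|\tau-R(h)+\tilde R(h)|\lesssim1+w+\sqrt{R(h)+\tilde R(h)}.\tag{13}$$

**Step 3: bounding $w$.** Suppose that, for some $K\ge1$, $\ell\ge|h|$ and $n\ge0$:

- $D(\lambda)\le K\max(|\lambda|,\ell)^2$ for all $\lambda$;
- $4^nK\ell^2\le1$ and $4^n\le L$;
- given any history in the run, the expected sum of $\Delta^\theta$ over the next $4^n$ steps is at most $M$.

We claim that
$$w\lesssim_ML|h|2^{-n}.\tag{14}$$

Turn the run into a finite Markov chain on its histories of length less than $L$, by returning to the root after the last step. Its invariant law is the law of the history at a uniformly chosen time. Apply Lemma D.1 with
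$$W_k^\pm=W^{\pm2^{n-k}h},\qquad F=2^nh\cdot(G-g),\qquad e=\Delta^\theta+C\,\mathbf 1\{\text{last step}\},$$
where $F$ and $e$ are averaged over the next action. Let $\mathcal C_j$ classify words by their last $Cj$ letters.

The drift hypothesis is (9), because $D(\pm2^{n-k}h)\le4^{-k}$. Any $4^n$ consecutive steps contain at most one return to the root, so $Q_ne\lesssim_M4^{-n}$. The lemma gives (14).

**Step 4: bounded curvature almost everywhere.** For $\ell=2^{-m}$ and a coordinate $i$, let
$$\kappa_m^i(\theta)=\frac{\rho(\theta+\ell e_i)+\rho(\theta-\ell e_i)-2\rho(\theta)}{\ell^2},\qquad\tilde\kappa_m^i=\frac{\psi(\ell e_i)+\psi(-\ell e_i)}{\ell^2}\ge0.$$
Put
$$K_m=1+\max_{j\le m,\,i}(\kappa_j^i)_+,\qquad\tilde K_m=1+\max_{j\le m,\,i}\tilde\kappa_j^i.$$
By convexity, the first condition of Step 3 holds with $K=C\tilde K_m$.

Let $|h|\le\ell$. Run the greedy policy of the tangent problem at $h$ for $L=4^m$ steps, so that $\tilde R(h)=0$. Choose the largest $n$ with $4^nK\ell^2\le1$. By (10), the third condition of Step 3 holds with $M\lesssim1$. Hence $w\lesssim\tilde K_m^{1/2}$. If no $n\ge0$ qualifies, the same bound follows from the boundedness of $W^h$.

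Now (13) gives $\tau\ge R(h)-C\big(\tilde K_m^{1/2}+R(h)^{1/2}\big)\ge-C\tilde K_m^{1/2}$. That is,
$$\rho(\theta+h)-\rho(\theta)\ge\psi(h)-C\tilde K_m^{1/2}\ell^2.\tag{15}$$
So $\kappa_m^i\ge\tilde\kappa_m^i-C\tilde K_m^{1/2}$ for every $m$. It follows that
$$\tilde K_m\lesssim K_m,\qquad\kappa_m^i\ge-CK_m^{1/2}.$$

The function $\kappa_m^i$ has integral zero on the torus. Hence $\int|\kappa_m^i|\lesssim A_m$, where $A_m=\int K_m^{1/2}$.

For $j\le m$, the function $\kappa_j^i$ is an average, with triangular weights, of translates of $\kappa_m^i$ by multiples of $2^{-m}e_i$. Hopf's inequality for this translation and its inverse gives
$$\operatorname{vol}\{K_m>t\}\lesssim A_m/t.$$
Integrating this tail bound gives $A_m\lesssim A_m^{1/2}$, so $A_m\lesssim1$. Therefore $\sup_mK_m<\infty$ almost everywhere.

From now on, fix such a $\theta$ and let constants depend on it. We have $D(\lambda)\le K|\lambda|^2$ for a fixed $K\ge1$, and $\tau\ge-CL|h|^2$ by (15).

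**Step 5: parts (a) and (b).** Consider a greedy policy of $\theta+h$, so that $R(h)=0$. We claim that there are $C_1$ and $c>0$ such that $R(0)\le C_1$, from every initial word, whenever $L=4^n$ and $L|h|^2\le c$.

This is clear for $n=0$. If it holds for $n-1$, then Step 3 applies at $n$ with $M=4C_1$ and $\ell=|h|$. It gives $w\lesssim_{C_1}\sqrt c$, so $w\le1$ if $c$ is small in terms of $C_1$. Then (13) and the lower bound on $\tau$ give $\tilde R(h)\lesssim1$, and (10) gives $R(0)\lesssim1$. These last two constants do not depend on $C_1$, so the induction closes for large $C_1$. Cutting longer runs into pieces proves the first claim of (b).

At the largest allowed $n$, (13) also gives $\tau\lesssim1$. Thus
$$\rho(\theta+h)=\rho(\theta)+g\cdot h+\mathcal O(|h|^2).\tag{16}$$

Next take an $M$-bounded run with $M\ge1$, and let $|h|\le\ell=M/\sqrt L$. Bounded values of $L$ need no proof. Otherwise, choose the largest $n$ allowed in Step 3, so that $2^n\asymp_M\sqrt L$. By (10), (14) and (16), the quantities $\tilde R(h)$, $w$ and $\tau$ are $\mathcal O_M(1)$. By (13), so is $R(h)$. This completes (b).

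For (a), let $E_j$ be the set of parameters in the cube at which the remainder in (16) is at most $j|h|^2$ for all $h$. Let $\rho_-$ be the supremum of the corresponding lower paraboloids, and $\rho_+$ the infimum of the upper ones. Then $\rho_-\le\rho\le\rho_+$, with equality on $E_j$. Up to a quadratic, $\rho_-$ is convex and $\rho_+$ is concave. By Alexandrov's theorem both have second-order expansions almost everywhere. These agree at density points of $E_j$, which proves (a).

**Step 6: part (c).** Let $\mu^*$ be the unique optimal law, and keep the $M$-bounded run and the choice of $n$ just made. By Lemma 4.3(d), $W^\lambda\to0$ as $\lambda\to0$, and $\operatorname{osc}U\to0$ as $L\to\infty$. So $y=o(1)$ by (12).

Given $j_0$, choose $k_0$ such that $|W^\lambda|\le4^{-j_0}$ for $|\lambda|\le2^{-k_0}$. The scores are bounded martingale differences. So the second claim of Lemma D.1 gives, in the chain of Step 3,
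$$\frac{2^n}L\,\mathbb E\sum_t\dot PW^h=\mathbb E[\sigma_0\,u_{k_0}(X_1)]+\mathcal O_M(2^{-cj_0})+o(1).$$
By Lemma 4.3(c), the first term on the right is $\Gamma_{k_0}2^nh+o(1)$, where
$$\Gamma_k=\sum_{t\ge1}(1+4^{-k})^{-t}\,\mathbb E_{\mu^*}\big[\sigma_0\,G(x_t,a_t)^\top\big].$$
The left side does not depend on $k_0$. Applying this to a greedy run of $\theta$, with $h=\ell e_i$, shows that $(\Gamma_k)$ is Cauchy. Call its limit $\Gamma$. We obtain
$$h\cdot\mathbb E\sum_t\dot PW^h=L\,h^\top\Gamma h+o(1).$$

Now sum (9) and (11), and use (a) and Lemma 4.3(c,d). This gives (1), with $v=\mathbb E\sum_t(G-g)$ and
$$H=\nabla^2\rho(\theta)-\Gamma-\Gamma^\top-\mu^*\big(\ddot P(f+V^\theta)\big).\tag{17}$$
A greedy run of $\theta$ has $R(0)=0$ and $R(\pm h)\ge0$, so $H\succeq0$.

By (b), a greedy run of $\theta+h$ is $M'$-bounded for some $M'$. For such a run, $R(\cdot)$ is nonnegative and vanishes at $h$. After rescaling the argument by $\sqrt L$, every limit of $R(\cdot)$ is thus a nonnegative quadratic with Hessian $H$ that vanishes at the limit of $\sqrt L\,h$. Evaluating it at zero gives $R(0)=\frac L2h^\top Hh+o(1)$. ∎

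**Lemma E.1 (Locality of $H$).** *Consider two problems with the same dynamics but possibly different rewards or action sets. Let $Z$ be the set of parameters at which they have the same unique optimal law $\mu^*$, with rewards that agree $\mu^*$-almost surely. Then their matrices $H$ agree almost everywhere on $Z$.*

*Proof.* The gains agree on $Z$, so their Hessians agree at almost every point of $Z$. Under $\mu^*$ both gaps vanish. The difference of the two biases is therefore a bounded stationary martingale, and its increments are zero. Every feasible observation has positive probability, and $\dot P$ and $\ddot P$ annihilate constants. So the other terms of (17) agree too. ∎

## F Proof of Theorem 6.1

### F.1 Certainty equivalence

Given $s_t$ and $a_t$, the vector $q_t$ has mean $e_{s_t}$. Hence, under any policy,
$$\mathbb E^\theta\big[q_t(s)\big(q_{t+1}(s')-\mathbb T_{a_t}^\theta(s'|s)\big)\,\big|\,x_t,a_t\big]=0,\qquad\mathbb E^\theta[q_t(s)\,|\,x_t,a_t]\ge\epsilon.\tag{18}$$
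Differentiating the identity in a direction $h$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb E^\theta\big[(\sigma_t\cdot h)^2+(\sigma_{t+1}\cdot h)^2\,\big|\,x_t,a_t\big]\gtrsim\|\partial_h\mathbb T_{a_t}^\theta\|^2.\tag{19}$$
In particular, $\ker\mathcal I(\theta)=N_{B(\theta)}$.

Let $\theta'\in D_B$. From any word, its greedy policy plays each $a\in B$ within $n_0$ steps on some feasible observation path. Otherwise its expected reward under $\theta'$ would be both at least $n_0\rho_B(\theta')-C$ and at most $n_0(\rho_B(\theta')-\zeta)+C$. Feasible paths of length $n_0$ have probability bounded below under every parameter.

So, whatever the true $\theta$, Algorithm 1 plays each action of $B$ at least $ct$ times by time $t$, except with probability $Ce^{-ct}$. Apply Azuma's inequality to (18), treating even and odd times separately. This gives
$$\mathbb P\big(\operatorname{dist}(\bar\theta-\theta,N_B)>y\big)\le Ce^{-cty^2}\qquad(0<y\le1).\tag{20}$$
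The same bound holds under uniform play, with $B=\mathcal A$.

**Lemma F.1.** *For almost every $\theta$ in the interior of $D_B$ with $B(\theta)=B$, the regret of $\mathrm{CE}(B,\eta)$ is $\mathcal O(\log T)$, whatever history precedes the call. For $\eta=1$, $\limsup\mathcal R_T/\log T$ is bounded by a constant $C(\theta)$ independent of $\zeta$. If $\theta\in\Theta_u$, it is at most*
$$\frac{\eta}{\log(1+\eta)}\cdot\frac12\operatorname{tr}(H\mathcal I^\dagger).$$

*Proof.* We use Theorem 5.1 for the action set $B$. By Lemma E.1 this leaves $H$ unchanged.

The history before the call changes the law of the steps after time $t$ by a factor $1+\mathcal O(\gamma^t)$. It changes the expected total gap, and the sum of the conditional means of the scores, by $\mathcal O(1)$ in the estimates below. We suppress these terms.

Only $\theta$ modulo $N_B$ matters during the call. Let $h$ be the projection of $\hat\theta-\theta$ on $N_B^\perp$. By (19), (20) and Azuma's inequality, the following hold on $N_B^\perp$ with probability $1-\mathcal O(t^{-4})$:
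$$\mathcal I_t(\theta)\succeq ct,\qquad|\bar\theta-\theta|\lesssim\sqrt{\tfrac{\log t}t},\qquad|S_t(\theta)|+\|\nabla S_t(\theta)+\mathcal I_t(\theta)\|\lesssim\sqrt{t\log t}.$$
On this event, a Taylor expansion of the Newton step gives
$$h=\mathcal I_t(\theta)^\dagger S_t(\theta)+\mathcal O(t^{-1}\log t),$$
and $\theta+h\in D_B$ for large $t$. The complementary events cost $\mathcal O(1)$ regret in total.

The fourth moments of $S_t(\theta)/\sqrt t$ are bounded. So $t|h|^2$, restricted to the good event, is uniformly integrable. By Theorem 5.1(b), each epoch has bounded expected total gap. The regret is therefore $\mathcal O(\log T)$.

Lemma 4.3(c) now applies. With (19), it shows that $\mathcal I_t/t\succeq c(\theta)$ on $N_B^\perp$ with probability tending to one, where $c(\theta)$ depends only on the optimal laws. This proves the second claim.

If $\theta\in\Theta_u$, then $\mathcal I_t/t\to\mathcal I$ in probability and $\mathbb E[S_tS_t^\top]/t\to\mathcal I$. By Theorem 5.1(c) and uniform integrability, the expected total gap of an epoch tends to $\frac\eta2\operatorname{tr}(H\mathcal I^\dagger)$. There are $\log T/\log(1+\eta)+\mathcal O(1)$ epochs. ∎

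### F.2 Exploration plans

Fix $\theta$ as in Assumption 4.4 and let $B=B(\theta)$. Then $\mu(\chi_B)\lesssim\mu(a_0\notin B)\lesssim\mu(\Delta^\theta)$ for $\mu\in\mathcal M(\theta)$. So for small $c>0$, the reward $r+c\chi_B$ still has gain $\rho(\theta)$. Its Bellman inequality gives, for every algorithm,
$$\mathbb E^\theta\sum_{t<T}\chi_B(x_t)\le C\mathcal R_T(\theta)+C'.\tag{21}$$

Replacing the dynamics by $\theta+z$, with $z\in N_B$, perturbs that Bellman inequality by $\mathcal O(|z|\chi_B)$. Hence $\rho(\theta+z)\le\rho(\theta)$ for small $z$, and $\mathrm{Alt}(\theta)$ is bounded away from $\theta$. By (18), uniform play has a positive divergence rate against every $\theta'\ne\theta$. Compactness gives $c_{\rm exp}(\theta)<\infty$.

Call a plan with rate $m$ *valid for $\theta$* if the infimum of $m\,\mathbb E^\theta\sum k_{\theta,\theta'}$, over initial words and $\theta'\in\mathrm{Alt}(\theta)$, exceeds one. Its *cost* is the supremum over initial words of $m\,\mathbb E^\theta\sum\Delta^\theta$. Both sums are over one round.

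There are valid plans with cost at most $c_{\rm exp}(\theta)+\delta$, for any $\delta>0$. To see this, take a nearly optimal pair in the definition of $c_{\rm exp}$, with law $\mu$. Draw an imaginary infinite past $x'$ from $\mu$. Choose actions with the conditional probabilities of $\mu$ given $x'$ followed by the letters actually seen.

Whatever the true initial word, Lemma 4.3(a) shows that the resulting law has bounded density with respect to $\mu(\cdot|x')$. Under $\mu$, ergodic averages converge to a limit determined by the past. So the expected averages of $\Delta^\theta$ and $k_{\theta,\theta'}$ converge to their $\mu$-means, uniformly in the initial word and in $\theta'$. A long round, with the rate rescaled and slightly increased, gives the required plan. Its probabilities and its rate can be taken rational.

### F.3 The full algorithm

Fix $\delta>0$. There are countably many rational plans. Their validity and cost are measurable in $\theta$, since it suffices to test countably many translates $\theta+z$. By inner regularity we can choose finitely many disjoint compact sets $K_l$ in the interior of $\Theta$, covering all but measure $\delta$, such that on each $K_l$:

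- the set $B(\theta)$ is a constant $B_l$;
- one plan is valid, with cost at most $c_{\rm exp}(\theta)+\delta$;
- either $K_l\subseteq\Theta_u$, and we set $\eta_l=\delta$, or $K_l\cap\Theta_u=\emptyset$, and we set $\eta_l=1$.

Choose $\zeta$ so that each $K_l$ lies in the interior of $D_{B_l}$. Let $\theta\in K$ satisfy Lemma F.1.

*A wrong action set is rarely used in step 6.* By (20), with probability $1-\mathcal O(1/T)$ the estimate of step 3 is within $(\log T)^{-1/4}$ of $\theta$ modulo $N_{B_l}$. If $B_l\ne B(\theta)$, then $\theta$ itself is tested. Markov's inequality gives
$$\mathbb P^\theta\big(\Lambda(\tilde\theta)-\Lambda(\theta)\ge\log T\big)\le1/T.$$
Step 5 picks a wrong index with probability $\mathcal O(1/T)$. These events cost $\mathcal O(1)$ regret.

*The test usually passes.* For any fixed radius, $\tilde\theta$ is within that radius of $\theta$ with probability $1-Ce^{-c\sqrt{\log T}}$. For a small radius, $l$ is then correct. The tested parameters lie within $o(1)$ of the compact set
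$$K'=\{\theta'\in K:\ B(\theta')\ne B(\theta),\ \theta'-\theta\in N_{B(\theta)}\}.$$
If $K'$ is empty, no parameter is tested for large $T$.

We have $K'\subseteq\mathrm{Alt}(\theta)$. Indeed, $B(\theta')$ is the unique minimal set $B'$ with $\rho_{B'}(\theta')=\rho(\theta')$. Also $\rho_{B'}(\theta')=\rho_{B'}(\theta)$ for all $B'\subseteq B(\theta)$. So $\rho(\theta')\ge\rho(\theta)$, and equality would force $B(\theta')=B(\theta)$.

The function $\Lambda$ is $\mathcal O(\log T)$-Lipschitz. Validity of the plan, Azuma's inequality and a finite net give $\delta'>0$ such that
$$\inf_{\theta'\in K'}\big(\Lambda(\theta)-\Lambda(\theta')\big)\ge(1+\delta')\log T$$
with probability $1-\mathcal O(T^{-c})$. Hence, with probability $1-Ce^{-c\sqrt{\log T}}$, the index is correct and the test passes. The remaining cases contribute $\mathcal O(e^{-c\sqrt{\log T}}\log^2T)=o(1)$.

*The main term.* With the correct index, steps 1 and 3 cost $o(\log T)$. Step 2 costs at most $(c_{\rm exp}(\theta)+\delta)\log T+\mathcal O(1)$. Step 6 is covered by Lemma F.1.

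Finally take $\delta=2^{-j}$. By Egorov's theorem there are increasing times $T_j$ such that, outside a set of measure $2^{1-j}$, the ratio $\mathcal R_T/\log T$ exceeds its limit superior by at most $2^{-j}$ for all $T\ge T_j$. Use the $j$-th input when $T_j\le T<T_{j+1}$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of the excluded sets. ∎

## G Proof of Theorem 6.2

### G.1 The cost of estimation

In this subsection the reward is any regular function. Write $c_{\rm est}=\frac12\operatorname{tr}(H\mathcal I^\dagger)$. Given $\eta>0$, let $J_t(\theta')$ be the expectation under $\theta'$ of the total gap $\Delta^{\theta'}$ during the $L=\lfloor\eta t\rfloor$ steps that follow time $t$.

**Lemma G.1.** *Let $\theta$ satisfy Theorem 5.1(b,c), and let $\delta>0$. There is a finitely supported prior $\pi$ on $\mathbb R^d$ such that the following holds for all small $\eta$. For any sequence of algorithms and times $t\to\infty$ whose expected total gap under $\theta$ before time $t$ is $o(t)$,*
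$$\liminf\sum_y\pi(y)\,J_t\big(\theta+y/\sqrt t\big)\ge\eta\,(c_{\rm est}-\delta).$$

*Proof.* Consider the Gaussian shift experiment with information $\mathcal I$ on $(\ker\mathcal I)^\perp$, and the loss $\frac12(y-\hat y)^\top H(y-\hat y)$. Its minimax risk is $c_{\rm est}$. Choose a finitely supported $\pi$ with Bayes risk above $c_{\rm est}-\delta/2$.

By Lemma 4.3(a,c), the log-likelihood ratio of $\theta+y/\sqrt t$ to $\theta$ at time $t$ is
$$y\cdot S_t/\sqrt t-\tfrac12y^\top\mathcal Iy+o_P(1),$$
and $S_t/\sqrt t$ converges in law to $\mathcal N(0,\mathcal I)$. Let $\Sigma_t$ be the posterior covariance of $y$. By Fatou's lemma, under the prior mixture,
$$\liminf\mathbb E\,\tfrac12\operatorname{tr}(H\Sigma_t)\ge c_{\rm est}-\delta/2.\tag{22}$$

Condition on the history at time $t$. Modify the next $L$ steps by switching to a greedy policy of $\theta$ once the accumulated $\Delta^\theta$ exceeds $M$. This run is $(M+C)$-bounded, and $R(\cdot)$ will refer to it. Apply (1), and use $R\ge0$ at the posterior mean. With $\pi_t$ the posterior,
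$$\sum_y\pi_t(y)\,R(y/\sqrt t)\ge\tfrac\eta2\operatorname{tr}(H\Sigma_t)-o(1).\tag{23}$$

It remains to undo the modification and to change measure. Let $h=y/\sqrt t$, with $\eta$ so small that $L|h|^2\le1$. Let $Y$ be the sum of $\Delta^{\theta+h}$ before the switch.

Under $\theta$, the switch has probability at most $R(0)/M$. By (1) and $R(2h)\ge0$,
$$R(0)\le2R(h)+\eta\,y^\top Hy+o(1).$$
By Theorem 5.1(b), the expected sum of $\Delta^{\theta+h}$ after a switch is bounded independently of $M$. So for any $\delta'>0$, a large $M$ gives
$$\mathbb E^\theta Y\ge(1-\delta')R(h)-\delta'\eta-o(1).$$

Theorem 5.1(b) also bounds the conditional expectation of the remaining part of $Y$ at every history. Hence $\mathbb E^\theta Y^2\le C_M\mathbb E^\theta Y$. By Azuma's inequality, the likelihood ratio of $\theta+h$ to $\theta$ over the window is below $1-\delta'$ with probability $p\le e^{-c/\eta}$. Therefore
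$$\mathbb E^{\theta+h}Y\ge(1-\delta')\,\mathbb E^\theta Y-\sqrt{C_M\,p\,\mathbb E^\theta Y}\ge(1-2\delta')\,\mathbb E^\theta Y-C_Mp/\delta'.$$
The last term is at most $\delta'\eta$ for small $\eta$.

The original algorithm incurs total gap at least $Y$. Combining these bounds with (22) and (23), for small $\delta'$, proves the lemma. ∎

**Proposition G.2.** *Every algorithm satisfies $\limsup_T\mathcal R_T(\theta)/\log T\ge c_{\rm est}(\theta)$ for almost every $\theta\in\Theta_u$.*

*Proof.* We use the translation argument by which superefficiency is confined to null sets (van der Vaart 1998, Chapter 8).

Suppose the claim fails. Then there are a set $Z$ of positive measure and constants $c,\delta,T_0$ such that, on $Z$, we have $\mathcal R_T\le c\log T$ for $T\ge T_0$ and $c_{\rm est}>c+2\delta$. The prior and $\eta$ in Lemma G.1 can be taken from a countable family. After shrinking $Z$, one choice serves all $\theta\in Z$.

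Let $\bar J_t$ be $J_t$ truncated at $\eta(c+\delta)/\min_y\pi(y)$. Lemma G.1 and Fatou's lemma give, uniformly over $\log^2T\le t\le T/2$,
$$\int_Z\sum_y\pi(y)\,\bar J_t\big(\theta+y/\sqrt t\big)\,d\theta\ge\eta(c+\delta)\operatorname{vol}(Z)-o(1).$$
Translation is continuous in $L^1$ and $\bar J_t$ is bounded. So the left side equals $\int_Z\bar J_t+o(1)$.

There are at least $(1-o(1))\eta^{-1}\log T$ disjoint windows in this range. Summing over them gives $\int_Z\mathcal R_T\ge(c+\delta-o(1))\operatorname{vol}(Z)\log T$, a contradiction. ∎

### G.2 Adding the cost of exploration

To show that the two costs add, we refund exploration through a bonus and apply Proposition G.2 to the modified reward.

Fix $B$ and countable dense subsets of $N_B$ and of the interior of $\Theta$. Consider the countably many bonuses
$$\beta=\sum_jy_j\,k_{\theta_0,\theta_0+z_j},$$
with finitely many rational $y_j\ge0$, and with $z_j$ and $\theta_0$ from these subsets. Each bonus is regular and vanishes on words that use only $B$.

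Take an interior $\theta\in\Theta_u$ with $B(\theta)=B$. After discarding a null set, we may assume two things:

- the algorithm has regret $o(T^p)$, for every $p>0$, at $\theta$ and at all of the countably many translates $\theta+z\in\Theta$;
- Proposition G.2 and Lemma E.1 apply at $\theta$ to each reward $r+\beta$ whose unique optimal law is $\mu^*$.

If $c_{\rm exp}(\theta)=0$, the choice $\beta=0$ finishes the proof. Otherwise fix $0<c'<c_{\rm exp}(\theta)$.

**Choice of the bonus.** By Lemma 4.3(a), $k_{\theta,\theta+z}$ is Lipschitz in $(\theta,z)$ and is $\mathcal O(\chi_B^2)$ for $z\in N_B$. Hence
$$|k_{\theta,\theta+z}-k_{\theta_0,\theta_0+z'}|\lesssim\big(|\theta-\theta_0|+|z-z'|\big)^{1/2}\chi_B.\tag{24}$$
Recall that $\mu(\chi_B)\lesssim\mu(\Delta^\theta)$. So the functions $z\mapsto\mu(k_{\theta,\theta+z})/\mu(\Delta^\theta)$, for $\mu\ne\mu^*$, form a bounded, convex and equicontinuous family. The supremum over this family of the infimum over $\theta+z\in\mathrm{Alt}(\theta)$ is $1/c_{\rm exp}(\theta)$.

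Replace $\mathrm{Alt}(\theta)$ by a fine finite net of interior points $\theta+z_j$, and apply the minimax theorem. This gives rational weights with $\sum_jy_j\ge c'$ such that, for all small $\delta>0$,
$$\sum_jy_j\,\mu(k_{\theta,\theta+z_j})\le(1-2\delta)\,\mu(\Delta^\theta)\qquad\text{for all }\mu\in\mathcal M(\theta).$$

Choose $\theta_0$ close to $\theta$. By (21) and (24), the resulting bonus satisfies
$$\mu(\beta)\le(1-\delta)\mu(\Delta^\theta),\qquad\mathbb E^\theta\sum_{t<T}\beta\ge\sum_jy_j\,\mathrm{KL}_j-\delta\mathcal R_T(\theta)-C.\tag{25}$$
Here $\mathrm{KL}_j$ is the divergence between the laws of the whole trajectory under $\theta$ and under $\theta+z_j$.

**The divergences are large.** This is the argument of Lai and Robbins. Let $n_T$ count the actions outside $B$, and let $\theta'=\theta+z_j$. By (21) and Markov's inequality, $\mathbb P^\theta(n_T\ge cT)\le T^{-1+o(1)}$ for any $c>0$.

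No optimal law of $\theta'$ uses only $B$. So the reward $-\Delta^{\theta'}-\mathbf 1\{a\notin B\}$ has a negative gain under $\theta'$, which we call $-3c$. Its Bellman inequality and Azuma's inequality give
$$n_T+\sum_t\Delta^{\theta'}\ge2cT,$$
except with exponentially small probability. Markov's inequality then yields $\mathbb P^{\theta'}(n_T<cT)\le T^{-1+o(1)}$. By data processing, $\mathrm{KL}_j\ge(1-o(1))\log T$.

**Conclusion.** By the first inequality of (25), the reward $r+\beta$ has gain $\rho(\theta)$ and the same unique optimal law $\mu^*$. Its regret is therefore
$$\mathcal R_T^\beta=\mathcal R_T-\mathbb E^\theta\sum_{t<T}\beta.$$
By Lemma E.1 and Proposition G.2, $\limsup\mathcal R_T^\beta/\log T\ge c_{\rm est}(\theta)$. The second inequality of (25) gives
$$(1+\delta)\limsup_{T\to\infty}\frac{\mathcal R_T(\theta)}{\log T}\ge c_{\rm est}(\theta)+c'.$$
Let $\delta\to0$, and then $c'\to c_{\rm exp}(\theta)$. ∎
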